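# A SHORT ANALYSIS OF LP SYNCHRONIZATION WITH SMOOTH SOLUTIONS FOR THE HIGH MULTIPLICITY JOBSHOP PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masin and Raviv bound the makespan of their LP synchronization algorithm by the largest machine load plus a term that is independent of the job multiplicities. We give a short proof of this bound for every *smooth* solution of their relaxation, that is, one that starts at most one unit of work per machine in each period. Their polynomial time algorithm runs on such a solution, so its guarantee is recovered with the same constant and with arbitrary initial and final inventories.

The proof rests on a single formula for completion times. The formula also defines a schedule that meets the bound, and verifying this requires no induction. Some restriction on the solution is necessary: we exhibit optimal solutions of the relaxation for which the bound is false.

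**Keywords:** Jobshop, High multiplicity, Approximations, Dispatching rules

## 1. Introduction

**1.1. Background.** When a jobshop processes many copies of a few job classes, the largest machine load is nearly the optimal makespan. Geometric methods that give an additive error independent of the number of jobs are surveyed by Sevast'janov (1994). Algorithms that track a fluid relaxation were given by Bertsimas and Gamarnik (1999), Boudoukh et al. (2001) and Bertsimas and Sethuraman (2002); see also Nazarathy and Weiss (2010). Recently, Zheng et al. (2026) obtained a bounded error for flexible jobshops whose demand grows in fixed proportions.

Masin and Raviv (2014) improved the error term of Bertsimas and Sethuraman and allowed initial and final inventories. Their LP synchronization algorithm (LPSA) ranks operations by their starting times in a time-indexed relaxation, called MILP3. Their analysis proves two claims by a joint induction over scheduling epochs. Its main step locates the beginning of a suitably defined busy period and counts the operations of each type that start within it.

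Busy period arguments of this kind are standard in fair queueing, see Parekh and Gallager (1993). In particular, the delay bound of Goyal et al. (1996) for start-time fair queueing charges one packet per flow, just as the bound below charges one instance per operation.

**1.2. Problem definition and main results.** Jobs of each class follow a fixed route, which may revisit machines. Processing is non-preemptive, and the buffers must be brought from given initial levels to given final levels in minimum time. Let $\hat C$ be the largest machine load. Let $U_i$ be the time that machine $i$ needs for one instance of each of its operations, and let $\sigma(r,o)$ be the machine of operation $o$ on route $r$. Theorem 3.3 of Masin and Raviv[^1] states that

$$C(LPSA)\le \hat C+\Delta,\qquad\text{where}\quad \Delta\equiv\max_r\sum_{o}U_{\sigma(r,o)}\le O_{\max}U_{\max}. \tag{1}$$

Here $O_{\max}$ is the number of operations on the longest route and $U_{\max}=\max_iU_i$. Our results are:

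1. A proof of (1) for every smooth solution of MILP3, under any tie breaking. This covers the solution used in the polynomial time algorithm of Masin and Raviv. The proof compares an operation with the one that immediately precedes it on its machine. It uses no busy periods and no counting over time intervals.
2. For every smooth solution, a closed form schedule with makespan at most $\hat C+\Delta$.
3. A counterexample to (1) with a non-smooth optimal solution. Masin and Raviv allow any feasible solution of MILP3, and in that generality their theorem cannot be proved. We show that (1) does hold for every feasible solution that satisfies the counting inequality used in their proof. We also give a slightly weaker bound for all feasible solutions of a modified relaxation.

The relaxation, the dispatching rule and the two preliminary facts of Section 2 are due to Masin and Raviv; we reprove those facts. Summing truncated differences between fluid and discrete work is also an existing idea, as Bertsimas and Sethuraman (2002) use a potential of this kind. Our step is to evaluate the relaxation at the LP starting time of an operation, rather than at the current time. The resulting quantity bounds the completion time directly and is itself a schedule.

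Section 2 states the relaxation. Section 3 contains the proof and the closed form schedule. Section 4 treats non-smooth solutions, and Section 5 concludes.

[^1]: Our numbering of their statements, and our comments on them, refer to their manuscript dated September 2013.

## 2. The Relaxation and Its Smooth Solutions

**Indices**

- $a,c$: operations. If $a=(r,o)$, then $a^-=(r,o-1)$. Terms that refer to $a^-$ are zero when $o=1$.
- $i$: machines. Operation $a$ runs on machine $\sigma(a)$, and $\sigma_i$ is the set of operations of machine $i$.
- $t$: integer times. Period $t$ is the interval $[t-1,t]$.

**Constants**

- $p_a$: processing time, a positive integer.
- $s_a,e_a$: initial and final levels of the buffer in front of $a$, non-negative integers.
- $n_a=n_{a^-}+s_a-e_a$: number of instances of $a$ to be processed, assumed non-negative. The instances are written $(a,n)$, $n=1,\dots,n_a$.
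- $\hat C=\max_i\sum_{a\in\sigma_i}n_ap_a$, assumed positive, and $U_i=\sum_{a\in\sigma_i}p_a$.
- $\delta_{r,o}=\sum_{q<o}U_{\sigma(r,q)}$. Note that $\delta_a+U_{\sigma(a)}\le\Delta$.

**Decision variables**

- $x_{a,t}\ge0$: the fractional amount of $a$ started in period $t\ge 1$. We write $X_a(t)=\sum_{\tau\le t}x_{a,\tau}$, so $X_a(t)=0$ for $t\le0$.

After the inventory variables are eliminated, the constraints of MILP3 read

$$\sum_{a\in\sigma_i}\big(X_a(t)-X_a(t-p_a)\big)\le1\qquad\forall i,t \tag{2}$$

$$X_a(t)\le s_a+X_{a^-}\big(t-U_{\sigma(a^-)}\big)\qquad\forall a,t \tag{3}$$

$$X_a(t)=n_a\qquad\forall a,\ t\ge\hat C+\delta_a. \tag{4}$$

The objective is to minimize the last period in which the left side of (2) is positive for some machine. We call a feasible solution **smooth** if

$$\sum_{a\in\sigma_i}p_ax_{a,t}\le1\qquad\forall i,t. \tag{5}$$

The polynomial time algorithm of Masin and Raviv uses the **uniform solution**

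$$X_a(t)=n_a\,\theta\!\left(\frac{t-\delta_a}{\hat C}\right),\qquad \theta(y)=\min\{1,\max\{0,y\}\}. \tag{6}$$

**Proposition 2.1.** *The uniform solution is feasible and smooth.*

*Proof.* The bound $x_{a,t}\le n_a/\hat C$ gives (2) and (5), and (4) is immediate. Both sides of (3) involve the same value of $\theta$, so (3) follows from $n_a\le s_a+n_{a^-}$. ■

Given a feasible solution, the **LP starting time** $LPS(a,n)$ is the unique integer $t\ge0$ with

$$X_a(t)\le n-1<X_a(t+1). \tag{7}$$

It increases strictly with $n$, since (2) implies $x_{a,t}\le1$. For the uniform solution, $LPS(a,n)=\delta_a+\lfloor(n-1)\hat C/n_a\rfloor$.

If $n>s_a$, then instance $(a,n)$ must wait for its *route predecessor* $(a^-,n-s_a)$.

**Proposition 2.2.** *For every feasible solution and every instance $(a,n)$:*

(A) $LPS(a,n)+U_{\sigma(a)}\le\hat C+\Delta$.

(B) *If $n>s_a$, then $LPS(a^-,n-s_a)+U_{\sigma(a^-)}\le LPS(a,n)$.*

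*Proof.* Let $t=LPS(a,n)$. Since $X_a(t)<n_a$, constraint (4) gives $t<\hat C+\delta_a$, and (A) follows. By (3) and (7), $X_{a^-}(t+1-U_{\sigma(a^-)})>n-s_a-1$, which is (B). ■

## 3. The LP Synchronization Algorithm

An instance is *available* if it has not been started and its route predecessor, if it has one, is complete.

**LPSA.** A free machine that has available instances immediately starts one with the smallest LP starting time. Ties are broken arbitrarily.

We write $DS(j)$ and $DC(j)$ for the starting and completion times of instance $j$ under LPSA. These times are integers, and the instances of each operation are processed in the order of $n$. The rule cannot stall, because $n_a\le s_a+n_{a^-}$.

Fix a smooth solution and a machine $i$. All sums below run over $c\in\sigma_i$. Let $W(t)=\sum_cp_cX_c(t)$, so that $t-W(t)$ is the capacity left unused by the relaxation up to time $t$. A machine that idles for this long and processes $N_c$ instances of each operation $c$ finishes at time $t-W(t)+\sum_cp_cN_c$.

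We use this expression with the counts truncated. Let $[N_c]_t$ be the point of the interval $[X_c(t),\,X_c(t+1)+1]$ nearest to $N_c$, and define

$$G(t,N)=t-W(t)+\sum_cp_c\,[N_c]_t. \tag{8}$$

**Proposition 3.1.** *Let $(a,n)$ be an instance on machine $i$ and let $N_a=n$. Obtain $N'$ from $N$ by lowering $N_a$ to $n-1$. Then:*

(A) *$G(t,N)$ is non-decreasing in $t$.*

(B) *If $t\le LPS(a,n)$, then $G(t,N)\ge t+p_a$.*

(C) *If $t=LPS(a,n)$, then $G(t,N)=G(t,N')+p_a$.*

(D) *If $t=LPS(a,n)$, then $G(t,N)<t+U_i+1$.*

*Proof.* The term $t-W(t)$ is non-decreasing by (5), and so are both ends of each truncation interval. This gives (A). Next write

$$G(t,N)=t+\sum_cp_cd_c,\qquad d_c=[N_c]_t-X_c(t)\in[0,\,1+x_{c,t+1}].$$

In case (B) we have $X_a(t)\le n-1$, so $d_a\ge1$. If $t=LPS(a,n)$, then by (7) neither $n-1$ nor $n$ is truncated, which gives (C). In that case also $d_a<1+x_{a,t+1}$, so (D) follows from (5). ■

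For an instance $j$, let $N^j$ count the instances of each operation that its machine processes up to and including $j$.

**Proposition 3.2.** *If LPSA is applied to a smooth solution, then every instance $j=(a,n)$ satisfies*

$$DC(j)\le G\big(LPS(j),N^j\big),\qquad\text{and hence}\qquad DC(j)\le LPS(j)+U_{\sigma(a)}.$$

*Proof.* The second inequality follows from the first by Proposition 3.1(D), since $DC(j)$ is an integer. We prove the first by induction on $DS(j)$. Put $t=LPS(j)$. The route predecessor of $j$, if any, is complete by time $t$, by the induction hypothesis and Proposition 2.2(B). So $j$ is available from time $t$ until it starts.

If $DS(j)\le t$, the claim follows from Proposition 3.1(B). Otherwise $j$ has been waiting, so it starts at the moment its machine completes some instance $b=(c,m)$. We claim that $DC(b)\le G(t,N^b)$.

- If $LPS(b)\le t$, this follows from the induction hypothesis and Proposition 3.1(A).
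- If $LPS(b)>t$, then $b$ was chosen before $j$ became available. Thus $DC(b)<t+p_c\le G(t,N^b)$, by Proposition 3.1(B) applied to $b$.

Proposition 3.1(C) now gives $DC(j)=DC(b)+p_a\le G(t,N^b)+p_a=G(t,N^j)$. ■

**Theorem 3.3.** *For every smooth solution of MILP3, and in particular for the uniform solution,*

$$C(LPSA)\le\hat C+\max_r\sum_oU_{\sigma(r,o)}\le\hat C+O_{\max}U_{\max}.$$

*With the uniform solution, each dispatching decision on machine $i$ takes $O(|\sigma_i|)$ arithmetic operations.*

*Proof.* The bound follows from Propositions 3.2 and 2.2(A). A decision compares only the first unstarted instance of each operation in $\sigma_i$, and the LP starting times of the uniform solution are explicit. ■

Since $\hat C$ is a lower bound on the makespan and $\Delta$ does not depend on the multiplicities, the schedule is asymptotically optimal. With the uniform solution, it is computed in time polynomial in the size of the input and output.

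If one only wants some schedule that meets the bound, the induction can be dropped: $G$ itself supplies the completion times.

**Theorem 3.4.** *Take a smooth solution and order the operations of each machine arbitrarily. For an instance $j=(a,n)$, put $t=LPS(j)$ and*

$$N^j_c=\begin{cases}\lceil X_c(t+1)\rceil,&c\le a,\\ \lceil X_c(t)\rceil,&c>a.\end{cases}$$

*Schedule $j$ so that it ends at time*

$$\Big\lfloor\,t+\sum_{c\in\sigma_{\sigma(a)}}p_c\big(N^j_c-X_c(t)\big)\Big\rfloor. \tag{9}$$

*This schedule is feasible, and its makespan is at most $\hat C+\Delta$.*

*Proof.* List the instances of each machine by LP starting time, breaking ties by the order of the operations. By (7), exactly $\lceil X_c(t)\rceil$ instances of $c$ have an LP starting time below $t$. So $N^j$ counts the list up to and including $j$. None of these counts is truncated, so (9) equals $\lfloor G(t,N^j)\rfloor$.

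If $b$ immediately precedes $j$ in the list, then by Proposition 3.1(C) and (A), $j$ starts at

$$\lfloor G(t,N^b)\rfloor\ge\lfloor G(LPS(b),N^b)\rfloor,$$

and the right side is the time at which $b$ ends. Hence no two instances on a machine overlap. By Proposition 3.1(B) and (D), $j$ runs within $[t,\,t+U_{\sigma(a)}]$. Proposition 2.2 then gives both the precedence constraints and the makespan bound. ■

With the uniform solution, (9) gives the time of any single instance on machine $i$ in $O(|\sigma_i|)$ arithmetic operations, without generating the rest of the schedule. This is polynomial in the input size alone, a distinction studied by Brauner et al. (2005).

## 4. Non-Smooth Solutions

Let $k_c(u,t)$ be the number of instances of $c$ whose LP starting times lie in $[u,t]$. The proof of Proposition 3.2 in Masin and Raviv relies on the inequality

$$\sum_{c\in\sigma_i}p_c\,\big(k_c(u,t)-1\big)^+\le t-u. \tag{10}$$

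It is justified there on the grounds that the relaxation completes an instance before it starts the next instance of the same operation. Constraint (2) does not enforce this, and (1) can fail as a result.

**Proposition 4.1.** *For every multiple $p$ of 3 with $p\ge30$, there are a problem instance without intermediate inventories and an optimal solution of MILP3 for which*

$$C(LPSA)\ge\hat C+\Delta+p/3-9>\hat C+\Delta.$$

*Proof.* There are four classes. Each route is given as a list of (machine, processing time) pairs.

| Class | Jobs | Route |
|---|---|---|
| 1 | $p$ | $(M_1,3),\ (M_2,1)$ |
| 2 | $1$ | $(M_1,3),\ (M_2,1),\ (M_3,2p)$ |
| 3 | $2$ | $(M_4,p),\ (M_5,p),\ (M_2,p)$ |
| 4 | $3p+3$ | $3p+8$ further machines, one time unit on each |

The values of $U_i$ on $M_1,\dots,M_5$ are $6,\ p+2,\ 2p,\ p,\ p$. Thus $\hat C=3p+3$, $\Delta=3p+8$ and $\hat C+\Delta=6p+11$. Consider the following solution, in which a start at time $\tau$ belongs to period $\tau+1$.

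| Operation | $\delta$ | Amount per start | Starting times |
|---|---|---|---|
| $(1,1)$ | $0$ | $1$ | $0,3,\dots,3p-3$ |
| $(1,2)$ | $6$ | $1/3$ | $6,7,\dots,3p+5$ |
| $(2,1)$ | $0$ | $1$ | $3p$ |
| $(2,2)$ | $6$ | $1/3$ | $3p+6,\ 3p+7,\ 3p+8$ |
| $(2,3)$ | $p+8$ | $1$ | $4p+10$ |
| $(3,o)$ | $(o-1)p$ | $2/3$ | $\delta,\ \delta+p,\ \delta+2p$ |
| $(4,o)$ | $o-1$ | $1$ | $\delta,\ \delta+1,\dots,\delta+3p+2$ |

On $M_2$, class 3 occupies at most $2/3$ of the machine, and classes 1 and 2 together at most $1/3$. On the other machines no two starts overlap. Hence (2) holds. Every fraction of an operation $a$ starts at least $U_{\sigma(a^-)}$ after the corresponding fraction of $a^-$, which gives (3). All starting times are below $\hat C+\delta$, which gives (4).

The value of this solution is $6p+10$. In any feasible solution, (2) and (3) imply $X_{4,o}(t)\le(t-o+1)^+$, so class 4 cannot finish before period $6p+10$. The solution is therefore optimal.

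On $M_2$, the LP starting times are $3n+3$ for job $n$ of class 1, $2p$ and $3p$ for class 3, and $3p+6$ for class 2. Under LPSA, job $n$ of class 1 reaches $M_2$ at time $3n$. The jobs of class 3 reach it at $2p$ and $3p$, and the job of class 2 at $3p+3$. The job of class 2 thus arrives last and has the lowest priority, so $M_2$ processes it last.

The work that reaches $M_2$ at time $2p$ or later amounts to $2p+(p/3+1)+1$. Hence the job of class 2 leaves $M_2$ no earlier than $4p+p/3+2$. It then needs $2p$ time units on $M_3$, so $C(LPSA)\ge6p+p/3+2$. ■

In this example (10) fails on $M_2$ over $[2p,3p]$, where its left side is $4p/3$.

The proof of Proposition 3.2 uses nothing about $G$ beyond the four properties in Proposition 3.1. Other choices of $G$ therefore give two extensions. The first covers the solutions for which the original counting argument is valid.

**Proposition 4.2.** *The bound (1) holds for every feasible solution of MILP3 that satisfies (10) for all machines and all integers $0\le u\le t$.*

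*Proof.* Let $K_c(u,N)$ be the number of $m\le N_c$ with $LPS(c,m)\ge u$, and use

$$G(t,N)=\max_{0\le u\le t}\Big\{u+\sum_cp_c\min\big\{K_c(u,N),\ \max\{1,k_c(u,t)\}\big\}\Big\}.$$

Property (A) is clear, and (B) follows by taking $u=t$. If $t=LPS(a,n)$, then $K_a(u,N')+1=K_a(u,N)=k_a(u,t)$ for every $u\le t$, which gives (C). Finally, $\max\{1,k\}=1+(k-1)^+$, so (10) gives $G(t,N)\le t+U_i$, and hence (D). ■

The second extension admits all feasible solutions, at the price of longer delays in the relaxation.

**Proposition 4.3.** *Let $P_i=\max_{a\in\sigma_i}p_a$ and $V_i=U_i+P_i-1$. Replace $U_i$ by $V_i$ in (3) and in the definition of $\delta_a$. Every feasible solution of the resulting program yields*

$$C(LPSA)\le\hat C+\max_r\sum_oV_{\sigma(r,o)}.$$

*Proof.* In (8), replace $t-W(t)$ by $\max_{0\le u\le t}\{u-W(u)\}$. Properties (A), (B) and (C) now hold without (5). Summing (2) over the periods $u+1,\dots,t+P_i$ gives $W(t+1)-W(u)\le t-u+P_i$. Hence, for $t=LPS(a,n)$,

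$$G(t,N)<\max_{0\le u\le t}\{u-W(u)\}+W(t+1)+U_i\le t+V_i+1.$$

This is (D) with $V_i$ in place of $U_i$. Propositions 2.2 and 3.2 carry over with the same replacement. ■

## 5. Conclusions

For smooth solutions, the guarantee of LPSA follows from one expression: the capacity left unused by the relaxation, plus the work performed by the machine, with the counts truncated. This expression bounds the completion times of LPSA, and after rounding down it is a feasible schedule in its own right. The asymptotic approximation result of Masin and Raviv is thus recovered with its original constant.

The bound $\hat C+\Delta$ does not extend to all feasible solutions of MILP3, or even to all optimal ones. Our counterexample does not violate the cruder bound $\hat C+O_{\max}U_{\max}$, and we have not determined whether that bound holds for every feasible solution. We have also not examined the $\alpha$-point variants of LPSA.
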